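# Gated Imitation Selects Backward Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

In generic games of perfect information the replicator dynamic converges to Nash equilibrium, but the limit can rest on an incredible threat. The strategies that would test the threat die out exponentially fast, so the total selection against it is finite. Known remedies add mutations, give every decision node its own learner, or assume that no player moves twice. We show that none of these is needed. Using the advantage and surprisal gating of delightful policy gradient, we construct a Lipschitz, payoff-monotone imitation dynamic that sees only the strategic form. It converges to backward induction at every node, from every fully mixed state, in every finite perfect-information game without relevant ties. In arbitrary finite games, a sufficiently steep gate enforces all the restrictions that characterize proper rationalizability. Slow extinction is necessary for these results, and our temperature threshold is sharp for eliminating weakly dominated strategies. A parameter-free variant reaches the same limiting behavior almost surely from realized payoffs alone.

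## 1 Introduction

Evolutionary dynamics explain how populations without foresight can come to play as if they were rational. Payoff-monotone selection removes strategies that are iteratively strictly dominated by pure strategies (Samuelson and Zhang, 1992). In generic perfect-information games, the replicator dynamic reaches a Nash equilibrium (Cressman and Schlag, 1998). However, weakly dominated strategies can survive (Samuelson, 1993), and so can incredible threats (Gale, Binmore and Samuelson, 1995). Can selection alone, acting continuously on whole strategies, produce backward induction?

The obstacle is that learning stops off the path of play. A threat loses payoff only when someone tests it. If testing is costly, the testers vanish at an exponential rate. Their total exposure is then finite, and the threat changes by only a bounded amount.

Mutation supplies testers from outside. Hart (2002) and Gorodeisky (2006) obtain backward induction this way, in a limit of large populations and rare mutations, with a separate population at every node. In the strategic form the problem is harder. A player who moves twice must improve her second move inside strategies that are dying out because of their first.

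Our starting point is delightful policy gradient (Osband, 2026). Mei and Osband (2026) analyze two effects of its gate: negative-advantage terms are deleted at zero temperature, and damped by a power of the action's probability otherwise. They use these effects to leave bad corners quickly. We use them to approach corners slowly. When the pressure on a harmful strategy vanishes with its share, the strategy still dies out, but it keeps testing threats forever.

We prove four results.

- With one learner per node, the zero-temperature gate already selects backward induction, with outcome error $O(1/t)$ (Theorem 1).
- In the strategic form that gate fails, but a pairwise version succeeds (Theorem 2). This answers the question above.
- No Lipschitz monotone dynamic can avoid slow extinction, which makes our temperature threshold sharp (Theorem 3).
- The mechanism yields proper rationalizability in general games (Theorem 4), also under bandit feedback (Theorem 5).

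Appendix A shows that no monotone dynamic can go on to iterated weak dominance.

**Relation to prior work.** The closest positive results are the following. Laslier and Walliser (2005) prove that cumulative proportional reinforcement, run separately at each node, converges to the subgame-perfect equilibrium. Their proof also rests on every node being visited infinitely often, and Theorem 1 is a counterpart for dynamics whose only state is the population shares. Jehiel and Samet (2005) study node-level valuations with exploration. For the discontinuous best-response dynamic, Xu (2016) obtains backward induction when no player moves twice along a play. Laraki and Mertikopoulos (2013) eliminate weakly dominated strategies using dynamics of second or higher order. To our knowledge, no first-order Lipschitz selection dynamic was known to select backward induction in the strategic form of all generic games.

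The static ideas we build on are classical. Myerson (1978) required costlier mistakes to be much rarer. Van Damme (1984) and Kohlberg and Mertens (1986) showed that this recovers sequential rationality from the strategic form. Schuhmacher (1999), Asheim (2001) and Perea (2011) developed the non-equilibrium version. Our contribution is to generate this hierarchy of mistakes by selection, without imposed trembles or a clock.

## 2 Settings and Algorithms

A finite game has $n\ge2$ players, strategy sets $S_i$ and payoffs $r_i:\prod_jS_j\to[0,1]$. Player $i$ uses $\pi_i=\operatorname{softmax}(\theta_i)$. When the player is fixed, we drop the index and write $m=|S_i|$. We write $q$ for the product law of the opponents' strategies, $\min q$ for its smallest entry, and $r(a)=r_i(a,q)$. Define the advantage, pairwise advantage and largest surprisal by

$$U(a)=r(a)-\sum_b\pi(b)r(b),\qquad U(a,b)=r(a)-r(b),\qquad \ell=\max_a\{-\log\pi(a)\}.$$

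Constants $c,C>0$ may depend on the game, the parameters and the initial state.

**Definition 1 (Selection rule).** A selection rule sets $\dot\theta(a)=g_a(\pi,r)$, using only the player's own shares and payoff vector. Equivalently,

$$\dot\pi(a)=\pi(a)\Big(g_a-\sum_b\pi(b)g_b\Big).$$

The rule is *regular* if $g$ is Lipschitz on the closed simplex times $[0,1]^m$. It is *weakly monotone* if $r(a)\ge r(b)$ implies $g_a\ge g_b$. It is *monotone* if, in addition, $r(a)>r(b)$ implies $g_a>g_b$ at every fully mixed $\pi$.

When $g_a\in[0,1]$, this describes imitation: an individual meets a random member of her population and copies that member's strategy $a$ with probability $g_a$. The replicator dynamic has $g_a=U(a)$. The *enlightened* rule (EG) has $g_a=[U(a)]_+$. It is the continuous-time form of the logit update in Mei and Osband's convergence theorems.

**Algorithm 1: Gated Imitation (GI).** Given a temperature $\eta\in(0,1]$ and a steepness $K\ge1$, set

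$$\delta=e^{-\ell/\eta},\qquad w(a,b)=\frac{1+K\min\{1,[U(a,b)]_+/\delta\}}{1+K},\qquad \dot\theta(a)=g_a=\delta\prod_{b\in S_i}w(a,b).$$

On the boundary of the simplex, set $g=0$.

**Definition 2 (Perfect-information game).** The game is a finite tree, possibly with chance moves of positive probability. Write $va$ for the node following action $a$ at $v$. Value vectors $V(v)$ are defined backward: by payoffs at leaves, and by averaging at chance nodes. At a node of player $i$, an action is *optimal* if it maximizes $V_i(va)$. The game has *no relevant ties* if all optimal actions at each node have the same value vector, which is then $V(v)$. It is *generic* if the numbers $V_i(va)$ at each decision node are distinct.

Two-player constant-sum games and common-interest games have no relevant ties.

In the *agent form*, each decision node is a separate player with its owner's payoff. In the *strategic form*, $S_i$ consists of complete plans. Let $S_i(v)$ be the plans whose choices on the path to $v$ lead to $v$. A mixed strategy of the mover induces the behavior

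$$\beta(a\mid v)=\frac{\pi_i(S_i(va))}{\pi_i(S_i(v))}.$$

A path *converges to backward induction* if $\beta_t(a\mid v)\to0$ for every decision node $v$ and every non-optimal $a$.

## 3 Illustration in the Entry Game

### 3.1 Two Flows

An entrant chooses Out, with payoffs $(\frac12,1)$, or In. After In, an incumbent chooses Fight, with payoffs $(0,0)$, or Yield, with payoffs $(1,1)$. Backward induction gives (In, Yield). Let $p,y$ be the shares of In and Yield, and let $\phi,\psi$ be their log-odds.

**The replicator dynamic freezes.** Here $\dot\phi=y-\frac12$ and $\dot\psi=p$. While $y\le\frac14$, we have $p_t\le e^{\phi_0-t/4}$, and so $\psi_t\le\psi_0+4e^{\phi_0}$. If this bound is below $-\log3$, the share of Yield never reaches $\frac14$, and entry disappears.

**EG does not.** While $y<\frac12$,

$$\dot\phi=-p\,(\tfrac12-y),\qquad \dot\psi=p\,(1-y).$$

Thus $\phi$ falls by at most half of what $\psi$ gains. The share $p$ stays bounded below until $y$ crosses $\frac12$, after which entry is profitable.

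### 3.2 Why Gating Removes the Threat

Under EG, the testers lose ground only at a rate proportional to their own share. The threat also erodes at a rate proportional to that share. The first process therefore cannot finish before the second.

The strategic form requires one more ingredient. EG treats all below-average strategies alike, so it never corrects a second mistake inside a plan that already contains a first (Appendix A). GI compares every pair. It caps the response to large payoff gaps at $\delta$, while remaining sensitive to gaps of order $\delta$. Small off-path losses and large on-path losses then act on the same time scale.

## 4 Backward Induction

We first treat the agent form, then establish two estimates for GI and derive the main theorem. Appendix B contains the full proofs.

### 4.1 One Learner per Node

Let $P_t(v)$ be the probability of reaching $v$, and let $\tau_v(t)=\int_0^tP_u(v)\,du$.

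**Theorem 1 (EG in the agent form).** *Run EG from any fully mixed state in the agent form of a generic perfect-information game. Then $\tau_v(t)\to\infty$ at every node. At each decision node, non-optimal actions have probability $O(1/\tau_v(t))$. A play contains a non-optimal action with probability $O(1/t)$.*

**Proof sketch.** Among the actions with infinite exposure at a node, the worst has a bounded logit. No logit ever decreases, so every other action retains at least a constant multiple of its share. All actions therefore have infinite exposure.

### 4.2 Share and Logit-Gap Bounds

**Lemma 1 (Polynomial floor).** *GI is regular and monotone. Along every fully mixed path, $1/\delta_t\le1/\delta_0+t/\eta$. If $\eta\le1/(n-1)$, then every player has*

$$\delta_t\ge\frac c{1+t},\qquad \min q_t\ge\frac c{1+t}.$$

For a mixed strategy $\mu$, let $\mu_{\min}$ be its smallest positive entry. Say that $K$ *resolves* $\mu$ if $\mu$ is pure or $K\ge\max\{2m,4/\mu_{\min}\}$.

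**Lemma 2 (Logit-gap bound).** *If $K$ resolves $\mu$ and $\rho=r(\mu)-r(s)\ge0$, then*

$$\sum_a\mu(a)\dot\theta(a)-\dot\theta(s)\ge(1+K)^{-m}\min\{\delta,\rho\}.$$

### 4.3 Separation

The remaining arguments use only the following property of a path.

**Definition 3 (Separation).** A fully mixed path *separates* $(s,\mu)$ if the condition

$$r_i(\mu,q_t)-r_i(s,q_t)\ge c\min q_t\quad\text{for some }c>0\text{ and all large }t\tag{1}$$

implies $\pi_t(s)/\pi_t(\operatorname{supp}\mu)\to0$.

Condition (1) allows the advantage to come from the opponents' rarest profile. The conclusion is relative, so it remains informative when $s$ and the support of $\mu$ both die out.

**Lemma 3 (GI separates).** *If $\eta\le1/(n-1)$ and $K$ resolves $\mu$, every fully mixed GI path separates $(s,\mu)$. Under (1), the ratio is $O(t^{-c'})$ for some $c'>0$.*

**Proof sketch.** By Lemmas 1 and 2, the logit gap grows at rate at least $c'/t$.

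### 4.4 Global Convergence

**Lemma 4 (Separation gives backward induction).** *In the strategic form of a perfect-information game without relevant ties, any path that separates all pairs of pure strategies converges to backward induction.*

**Theorem 2 (GI in the strategic form).** *Fix $\eta\le1/(n-1)$ and any $K\ge1$. In every finite $n$-player perfect-information game without relevant ties, GI converges to backward induction from every fully mixed state. For some $c>0$, every non-optimal action satisfies $\beta_t(a\mid v)=O(t^{-c})$.*

**Proof sketch.** Suppose behavior below $v$ has converged. Compare a plan that errs at $v$ with the same plan repaired throughout that subgame. The repair gains a constant times the probability that the opponents allow $v$. This is condition (1).

**Remark 1 (One rule for all games).** The dependence on $n$ can be removed by taking $\delta=\exp(-1/\min_a\pi(a))$. The proof of Lemma 1 then gives $\dot\lambda\le\log\lambda$ for $\lambda=1/\delta$. Hence $\delta_t\ge c/(t\log t)$ and $\min_a\pi_t(a)\ge c/\log t$ for large $t$. The bound in Lemma 2 still has infinite integral, so separation and convergence persist, without the polynomial rate.

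### 4.5 Slow Extinction Is Necessary

**Theorem 3 (Lower bounds).** *Let $g$ be regular and weakly monotone.*

1. *If $r(a)>r(b)$ implies $g_a>g_b$ even at the vertices of the simplex, then an open set of states in the entry game converges to the outcome Out.*
2. *There is a generic two-move game in which convergence to backward induction forces the probability of a wrong outcome to have infinite integral.*
3. *Let $\xi_t$ be the share of the worse of two strategies with constant payoffs $(1,0)$, from a fully mixed start. If $g$ eliminates weakly dominated strategies from every fully mixed state in all $n$-player games with two strategies per player, then $\int_0^\infty\xi_t^{\,n-1}dt=\infty$.*

*In particular, GI eliminates every strategy weakly dominated by a pure strategy, in all $n$-player games and from all fully mixed states, if and only if $\eta\le1/(n-1)$.*

Part 1 says that selection must degenerate at the boundary. Part 2 says that the exponent in Theorem 1 is optimal.

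## 5 Extension to General Games

We use Perea's (2011) procedure of iterated preference restrictions.

A *restriction* for player $i$ is a pair $(s,A)$ with $\emptyset\ne A\subseteq S_i\setminus\{s\}$. It is read as "some member of $A$ is better than $s$." A *likelihood ordering* for $i$ is an ordered partition of the opponents' profiles $S_{-i}$. It *respects* an opponent $j$'s restriction $(s',A')$ if, for each profile in which $j$ plays $s'$, replacing $s'$ by some member of $A'$ gives a profile in a strictly earlier block.

Start with $\mathcal R_0=\emptyset$. To form $\mathcal R_{k+1}$, add each $(s,A)$ with the following property: every likelihood ordering that respects the opponents' restrictions in $\mathcal R_k$ has an initial union of blocks on which a mixture over $A$ weakly dominates $s$. The sets stabilize at some $\mathcal R$.

Perea shows, for two players, that the properly rationalizable strategies are exactly those $s$ for which no $(s,A)$ lies in $\mathcal R$. Our proofs use only the procedure just stated. Its first round already covers all weakly dominated strategies.

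**Lemma 5 (Finite certificate).** *Each finite game has a finite list of pairs $(s,\mu)$ with the following property. Any fully mixed path that separates these pairs satisfies $\pi_t(s)/\pi_t(A)\to0$ for all $(s,A)\in\mathcal R$.*

**Proof sketch.** Earlier restrictions confine $q_t$ to a polyhedral cone. Farkas' lemma gives one mixture that satisfies (1) throughout the cone.

**Theorem 4 (Proper rationalizability).** *For each finite game there is $K_0$ such that the following holds whenever $K\ge K_0$ and $\eta\le1/(n-1)$. Every fully mixed GI path satisfies $\pi_t(s)/\pi_t(A)\to0$ for all $(s,A)\in\mathcal R$. In a two-player game, every strategy that is not properly rationalizable therefore dies out.*

The path is not assumed to converge.

## 6 Extension to Bandit Feedback

Now players sample strategies independently in each round. Each observes only her own realized payoff in $[0,1]$, whose conditional mean is $r_i$ at the sampled profile. We apply the pairwise gate to cumulative importance-weighted payoffs, estimated as in Auer et al. (2002).

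**Algorithm 2: Gated Reinforcement (GR).** Start from any scores $Y_1\in\mathbb R^m$. In round $t$:

1. Draw $s_t$ from $\displaystyle \pi_t(a)\propto\prod_{b\in S_i}\log\big(e+[Y_t(a)-Y_t(b)]_+\big)$.
2. Observe the payoff $R_t$, and set $Y_{t+1}(a)=Y_t(a)+R_t\mathbf 1\{a=s_t\}/\pi_t(a)$.

**Theorem 5 (Almost-sure selection).** *Under GR, $\pi_{t+1}$ is a fixed function of $(\pi_t,s_t,R_t)$. If all players use GR in a finite game, then almost surely $\pi_t(s)/\pi_t(A)\to0$ for all $(s,A)\in\mathcal R$. In the strategic form of a perfect-information game without relevant ties, play converges almost surely to backward induction.*

**Proof sketch.** All shares remain above an inverse power of $\log t$. Condition (1) then gives a nearly linear score gap, which exceeds the sampling noise.

Thus GR needs no parameter, no clock, and no memory beyond its current mixed strategy.

## 7 Conclusion

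Incredible threats survive ordinary selection because their testers disappear too quickly. A gate that vanishes with rarity prevents this. Applied pairwise, it lets a Lipschitz monotone dynamic recover backward induction without seeing the tree.

The results have limits. GI is constructed for this purpose and is at rest on the whole boundary of the simplex. Theorem 4 needs a game-dependent steepness, although Theorems 2 and 5 do not. Our rates are asymptotic, and we do not claim short transients. We leave open whether the simpler rule $g_a=\sum_b\pi(b)[U(a,b)]_+$ selects backward induction in the strategic form.

## Appendix A: Two Counterexamples

Divide the payoffs below by 3 to place them in $[0,1]$.

**Example 1 (EG fails in the strategic form).** Player 1 chooses Out, with payoffs $(2,1)$, or In. Player 2 then chooses Stop, with payoffs $(0,2)$, or Go. After Go, player 1 chooses $L$, with payoffs $(3,3)$, or $R$, with payoffs $(1,0)$. Backward induction gives In, Go, $L$.

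Let $x_O$ be the total share of plans choosing Out, $x_L,x_R$ the shares of the two entering plans, and $y$ the share of Go. Consider the open set

$$x_O>\tfrac12,\qquad y<\tfrac13,\qquad x_L<2x_R.$$

Both entering plans earn less than 1, while player 1's mean payoff exceeds 1. EG freezes their logits, so $x_L/x_R$ is constant. Go earns $2x_R-x_L>0$ less than Stop, so $y$ decreases. Out has advantage at least $1-x_O$. The set is therefore forward invariant, and $x_O\to1$.

**Example 2 (Iterated weak dominance is unattainable).** Take the standard outside-option game. Player 1 chooses Out, with payoffs $(2,2)$, or one of $T,B$. Player 2 chooses $L$ or $R$. The profiles $(T,L)$ and $(B,R)$ pay $(3,1)$ and $(1,3)$, and the other two pay $(0,0)$. Iterated weak dominance removes $B$, then $R$, then Out.

On the open set $\pi_2(L)<\frac14$, $\pi_1(T)<3\pi_1(B)$, strategy $B$ earns more than $T$, and $R$ earns more than $L$. Under any weakly monotone rule, $\pi_1(T)/\pi_1(B)$ and $\pi_2(L)$ are then non-increasing. The set is forward invariant, and $R$ survives.

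## Appendix B: Proofs

### B.1 Proof of Theorem 1 (EG in the agent form)

We show that infinite exposure passes from each node to its children.

Call $v$ *live* if $\tau_v(\infty)=\infty$. We prove by induction on height that if $v$ is live, then every node of its subgame is live, and the stated error bound holds at each decision node there. Leaves are immediate. The children of a live chance node are live.

Let $v$ be a live decision node of player $i$. Write $Q(a)$ for her current expected payoff after action $a$, and set $D(a)=Q(a)-\sum_b\pi(b)Q(b)$. The agent's advantage is $P_t(v)D(a)$, so

$$\dot\theta(a)=P_t(v)[D(a)]_+.$$

**All children are live.** The set $I$ of actions with live children is nonempty. By induction, $Q(a)\to V_i(va)$ for $a\in I$. These limits are distinct. Let $a_0\in I$ have the smallest one. For large $t$, we have $Q(a_0)\le Q(a)$ for all $a\in I$, and hence

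$$\dot\theta(a_0)\le P_t(v)\sum_{b\notin I}\pi(b)=\sum_{b\notin I}P_t(vb).$$

The right side is integrable, so $\theta(a_0)$ is bounded. Every logit is non-decreasing, so $\pi_t(b)\ge c\,\pi_t(a_0)$ for every action $b$. Thus every child is live.

**The optimal action takes over.** We may assume there are at least two actions. Let $a^*$ be optimal. By induction there are $\Delta>0$ and $t_0$ such that $Q(a^*)-Q(b)\ge\Delta$ for all $b\ne a^*$ and $t\ge t_0$. Considering the two signs of $D(b)$ gives

$$\dot\theta(a^*)-\dot\theta(b)\ge P_t(v)\,\Delta\,(1-\pi(a^*)).$$

Set $z=\sum_{b\ne a^*}e^{\theta(b)-\theta(a^*)}$, so that $1-\pi(a^*)=z/(1+z)$. Then $z$ is non-increasing after $t_0$, and

$$\frac d{dt}\frac1z\ge\frac{\Delta P_t(v)}{1+z(t_0)}.$$

Therefore $z=O(1/\tau_v(t))$, which completes the induction.

The root is live. Each node reachable through optimal actions has $P_t(v)$ tending to a positive limit, so $\tau_v(t)=\Theta(t)$ there. The first non-optimal action of a play occurs at such a node. A union bound gives the last claim. ∎

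### B.2 Proof of Lemma 1 (Polynomial floor)

**Regularity.** For $\delta>0$, each factor $w(a,b)$ lies in $(0,1]$. Its partial derivatives in $U(a,b)$ and in $\delta$ are at most $1/\delta$ in absolute value wherever they exist. Hence $g_a$ is continuous and piecewise smooth in $(\delta,r)$, with partial derivatives bounded by $m+1$. Since $0\le g_a\le\delta$, it extends to a Lipschitz function with value zero at $\delta=0$. Finally, $\delta=(\min_a\pi(a))^{1/\eta}$ is Lipschitz because $\eta\le1$.

**Monotonicity.** If $r(a)\ge r(s)$, then $w(a,b)\ge w(s,b)$ for every $b$. If $r(a)>r(s)$, the inequality is strict for $b=s$.

**The floor.** Since $0\le g_b\le\delta$ for all $b$, we have $\frac d{dt}\log\pi(a)\ge-\delta$. Thus $\dot\ell\le e^{-\ell/\eta}$ almost everywhere, which is $\frac d{dt}(1/\delta)\le1/\eta$. Each player's smallest share is her $\delta^\eta$. Therefore $\min q_t\ge c(1+t)^{-(n-1)\eta}$. ∎

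### B.3 Proof of Lemma 2 (Logit-gap bound)

The pure case uses one factor of the product. The mixed case uses a convex lower bound on the product.

Put $z_b=(r(b)-r(s))/\delta$, and define

$$\gamma(z)=1+K\min\{1,[z]_+\},\qquad G(z)=\prod_b\gamma(z-z_b).$$

Then $g_a=\delta(1+K)^{-m}G(z_a)$ and $G(0)\ge1$. With $\bar z=\sum_a\mu(a)z_a=\rho/\delta$, it suffices to prove

$$\sum_a\mu(a)G(z_a)\ge G(0)\big(1+\min\{1,\bar z\}\big).\tag{2}$$

All factors are non-decreasing and $z_s=0$, so $G(z)\ge G(0)\gamma(z)$ for $z\ge0$. This proves (2) for pure $\mu$. Now assume $K\ge\max\{2m,4/\mu_{\min}\}$.

**Case 1: some supported strategy has $z_a\ge\frac12$.** Its term alone is at least $\mu_{\min}(K/2)G(0)\ge2G(0)$.

**Case 2: all supported strategies have $z_a<\frac12$.** Split the strategies other than $s$ into $N=\{b:z_b\ge-\frac12\}$ and $F=\{b:z_b<-\frac12\}$. On $z\le\frac12$, define

$$\widetilde G(z)=[1+2mz]_+\prod_{b\in N}\gamma(z-z_b)\prod_{b\in F}\gamma(-z_b).$$

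For $b\in N$ we have $z-z_b\le1$, so $\gamma(z-z_b)=1+K[z-z_b]_+$. Every factor of $\widetilde G$ is therefore non-negative, non-decreasing and convex, and so is their product. Also $\widetilde G(0)=G(0)$.

We claim that $G\ge\widetilde G$ on this interval.

- For $0\le z\le\frac12$, this follows from $\gamma(z)\ge1+2mz$ and monotonicity of the factors in $F$.
- For $z\le-\frac12$, we have $\widetilde G(z)=0$.
- For $-\frac12\le z\le0$ and $b\in F$, put $y=-z_b>\frac12$. Since $\gamma$ is positive and concave on $[0,\infty)$, we have $\gamma(y+z)\ge\frac{y+z}{y}\gamma(y)\ge(1+2z)\gamma(y)$. Multiply over $F$ and use $(1+2z)^{|F|}\ge[1+2mz]_+$.

Jensen's inequality now gives

$$\sum_a\mu(a)G(z_a)\ge\widetilde G(\bar z)\ge G(0)(1+2m\bar z).$$

This proves (2). ∎

### B.4 Proof of Lemma 3 (GI separates)

Under (1), Lemma 1 gives $\min\{\delta_t,\rho_t\}\ge c/t$ for large $t$. Integrating Lemma 2 yields

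$$\sum_a\mu(a)\log\pi_t(a)-\log\pi_t(s)\ge c'\log t-C.$$

The sum on the left is at most $\log\pi_t(\operatorname{supp}\mu)$. ∎

### B.5 Proof of Lemma 4 and Theorem 2 (Backward induction)

We argue upward from the leaves. Let player $i$ move at $v$, and assume that non-optimal actions have vanishing probability under $\beta_t$ at all decision nodes strictly below $v$.

Fix a non-optimal action $a$ at $v$ and a plan $s\in S_i(va)$. Let $s'$ agree with $s$ outside the subgame at $v$ and choose optimal actions inside it. Then $s'\in S_i(v)$.

Write $\chi(z)$ for the product of chance probabilities on the path to $z$. For any plan $\tilde s$,

$$r_i(\tilde s,q)=\sum_{\text{leaves }z}\chi(z)\,\mathbf 1\{\tilde s\in S_i(z)\}\,V_i(z)\prod_{j\ne i}\pi_j(S_j(z)).$$

Leaves outside the subgame contribute equally for $s$ and $s'$. For a leaf $z$ inside it, $\pi_j(S_j(z))/\pi_j(S_j(v))$ telescopes to the product of player $j$'s behavior probabilities between $v$ and $z$. Therefore

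$$r_i(s',q_t)-r_i(s,q_t)=\chi(v)\,(W'_t-W_t)\prod_{j\ne i}\pi_{j,t}(S_j(v)),$$

where $W'_t,W_t$ are the subgame payoffs of $s',s$ against the opponents' behavior $\beta_t$.

Optimal actions preserve the whole value vector, and chance moves preserve it in expectation. By the induction hypothesis, $W'_t\to V_i(v)$. No action of player $i$ increases $V_i$, so $\limsup W_t\le V_i(va)<V_i(v)$. The product over opponents is at least $\min q_t$. Thus $(s,s')$ satisfies (1), and separation gives

$$\beta_t(a\mid v)\le\sum_{s\in S_i(va)}\frac{\pi_t(s)}{\pi_t(s')}\longrightarrow0.$$

This proves Lemma 4. Under GI, Lemma 3 supplies separation for all pure pairs and a polynomial rate for each of these finitely many ratios. This proves Theorem 2. ∎

### B.6 Proof of Theorem 3 (Lower bounds)

Each part bounds a change in log-odds by total exposure.

Weak monotonicity gives $g_a=g_b$ when $r(a)=r(b)$. By Lipschitz continuity, there is $L$ such that

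$$|g_a-g_b|\le L\,|r(a)-r(b)|.\tag{3}$$

**Part 1.** Use the notation of Section 3.1. By strictness at $(p,y)=(0,0)$ and continuity, there are $c,\varepsilon>0$ with $\dot\phi\le-c$ whenever $p,y\le\varepsilon$. While the path remains in this square, $p_t\le e^{\phi_0-ct}$. Then (3) gives $\psi_t\le\psi_0+Le^{\phi_0}/c$. For all sufficiently negative $\phi_0,\psi_0$, the path never leaves the square, and $p_t\to0$.

**Part 2.** Change the entrant's payoffs to $1$ after Out and $\frac12$ after Yield. Backward induction is now (Out, Yield), and the probability of a wrong outcome is $p_t$. By (3), $\psi_t\le\psi_0+L\int_0^tp_u\,du$. Convergence to Yield forces this integral to diverge.

**Part 3.** Give players $1,\dots,n-1$ the constant payoffs $(1,0)$ and the same initial state. Player $n$ has one strategy that always pays zero. Her other strategy pays one if all the opponents choose their worse strategy, and zero otherwise. The first is weakly dominated, and the payoff gap is $\xi_t^{\,n-1}$. If this gap is integrable, (3) keeps her log-odds bounded.

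**The threshold.** Weak dominance by a pure strategy implies (1), so Lemma 3 gives sufficiency. For necessity, consider GI with constant payoffs $(1,0)$. The worse share decreases and falls below $\frac12$ in finite time. From then on,

$$\dot\xi=-\frac K{(1+K)^2}\,\xi^{1+1/\eta}(1-\xi).$$

Hence $\xi_t=\Theta(t^{-\eta})$, and Part 3 requires $(n-1)\eta\le1$. ∎

### B.7 Proof of Lemma 5 and Theorem 4 (Proper rationalizability)

We construct the list from the game alone, then apply it along a path.

Fix $(s,A)\in\mathcal R_{k+1}\setminus\mathcal R_k$, belonging to player $i$. Extend $r_i(a,q)$ linearly in $q$. Let $Q_\varepsilon$ be the cone of non-negative vectors on $S_{-i}$ satisfying

$$q(s',\sigma)\le\varepsilon\sum_{a\in A'}q(a,\sigma)\tag{4}$$

for every opponent's restriction $(s',A')\in\mathcal R_k$ and every profile $\sigma$ of the remaining opponents.

**Step 1: $s$ is beaten throughout the cone.** We claim that for some $\varepsilon>0$, every strictly positive $q\in Q_\varepsilon$ has $\max_{a\in A}r_i(a,q)>r_i(s,q)$.

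Otherwise, take counterexamples with $\varepsilon\to0$. Pass to a subsequence along which every ratio of two coordinates converges in $[0,\infty]$. Group coordinates whose ratio has a finite positive limit, and order the groups from largest to smallest. By (4), this likelihood ordering respects $\mathcal R_k$.

Some mixture $\nu$ over $A$ therefore weakly dominates $s$ on an initial union of blocks $D$. Let it gain $\Delta>0$ at $\sigma_0\in D$. Along the subsequence, $q(D^c)/q(\sigma_0)\to0$. Eventually,

$$r_i(\nu,q)-r_i(s,q)\ge\Delta\,q(\sigma_0)-q(D^c)>0,$$

a contradiction.

**Step 2: one mixture suffices.** Fix this $\varepsilon$, and write (4) as $Bq\le0$. Set $d_a=r_i(a,\cdot)-r_i(s,\cdot)$. By Step 1, the system

$$q\ge\mathbf 1,\qquad Bq\le0,\qquad d_a^\top q\le0\quad(a\in A)$$

is infeasible. Farkas' lemma gives non-negative vectors $\alpha,\lambda,z$, with $z\ne0$, such that $\sum_a\alpha_ad_a+B^\top\lambda=z$. Every $q\in Q_\varepsilon$ then satisfies

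$$\sum_a\alpha_ad_a^\top q\ge z^\top q\ge\|z\|_1\min q.\tag{5}$$

If $\alpha\ne0$, put $(s,\alpha/\|\alpha\|_1)$ on the list.

**Step 3: induction along a path.** Suppose a path separates the list and satisfies the conclusion for $\mathcal R_k$. Since $q_t$ is a product law,

$$\frac{q_t(s',\sigma)}{\sum_{a\in A'}q_t(a,\sigma)}=\frac{\pi_{j,t}(s')}{\pi_{j,t}(A')}\to0$$

for each restriction in (4), where $j$ is its owner. Thus $q_t\in Q_\varepsilon$ for large $t$. As $q_t$ is strictly positive, (5) forces $\alpha\ne0$ and gives (1) for the listed pair. Separation yields $\pi_t(s)/\pi_t(A)\to0$. This proves Lemma 5.

For Theorem 4, choose $K_0$ large enough to resolve every mixture on the finite list, and apply Lemma 3. ∎

### B.8 Proof of Theorem 5 (Almost-sure selection)

We first identify the state of GR, then show that almost every path separates every pair.

**The mixed strategy is the whole state.** Sort the scores in increasing order. The unnormalized weights have the same order, and the lowest weight is 1. Given the lower scores, the next weight is a strictly increasing function of the next score, on the range at or above the previous score. Thus $\pi$ determines all score differences, one after another. The update of these differences uses only $(\pi_t,s_t,R_t)$.

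**Shares decay slowly.** Let $D_t=\max_aY_t(a)-\min_aY_t(a)$. Every weight lies between 1 and $\log^m(e+D_t)$. Hence

$$\min_a\pi_t(a)\ge\frac1{m\log^m(e+D_t)},\qquad D_{t+1}\le D_t+m\log^m(e+D_t).$$

The increment is at most $C\sqrt{1+D_t}$, so $D_t\le Ct^2$ on every path. Consequently, for a constant $N$ depending on the game, every share and every $\min q_t$ is at least $c/\log^N(e+t)$.

**The noise is small.** The process

$$M_t(a)=Y_t(a)-Y_1(a)-\sum_{u<t}r_i(a,q_u)$$

is a martingale whose increments up to time $t$ are bounded by $C\log^N(e+t)$. Azuma's inequality and the Borel–Cantelli lemma give $|M_t(a)|\le t^{2/3}$ for all large $t$, almost surely. This holds simultaneously for the finitely many players and strategies.

**Separation.** Fix a path in this event and any pair $(s,\mu)$ satisfying (1). Then

$$\sum_a\mu(a)Y_t(a)-Y_t(s)\ge\frac{ct}{\log^N(e+t)}-2t^{2/3}-C\longrightarrow\infty,$$

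where the constants may now depend on the path. Let $a_t$ have the largest score in $\operatorname{supp}\mu$. For large $t$, each factor in its weight is at least the corresponding factor for $s$. The factor $b=s$ gives

$$\frac{\pi_t(a_t)}{\pi_t(s)}\ge\log\big(e+Y_t(a_t)-Y_t(s)\big)\longrightarrow\infty.$$

The path therefore separates every pair. Lemmas 4 and 5 complete the proof. ∎
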